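\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Equilibria of delta-nabla variational problems\\
and the dimension of the time scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of a delta and a nabla integral need not obey Bellman's principle, so a planner who cannot commit has to replace minimizers by subgame-perfect equilibria. We show that the existence of regular equilibria depends on the geometry of the time scale. We treat scalar problems, periodic in the state, with analytic strictly convex Lagrangians, over a short horizon. On any compact time scale, finite or not, a regular equilibrium exists if the Fourier coefficients of the terminal costs decay like $|k|^{-8}e_{A\sqrt{|k|}}(b,a)^{-2}$, where $e_p$ is the exponential function of the time scale. It is then the limit of backward induction. If the problem is nondegenerate and all terminal costs but one are analytic, decay like $e_{c\sqrt{|k|}}(b,a)^{-2}$ is necessary. For such problems the critical Gevrey index is $2/d$, where $d$ is the upper box dimension of the time scale at its final point. With a fixed step $h$ and data of exact Gevrey order $s>2$, backward induction stays uniformly regular for a number of periods of order $h^{-2/s}$, and no longer.
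\end{abstract}


\section{Introduction}

Bohner \cite{B} based the calculus of variations on time scales on the delta integral, and a parallel theory was later built on the nabla integral \cite{MaT}. Malinowska and Torres \cite{MT} joined the two in the product
\begin{equation}
\label{eq:prod}
\mathcal{J}_\Delta(y)\,\mathcal{J}_\nabla(y)
=\int_a^b L_\Delta(t,y^\sigma,y^\Delta)\,\Delta t\cdot
\int_a^b L_\nabla(t,y^\rho,y^\nabla)\,\nabla t ,
\end{equation}
whose continuous version is studied in \cite{CLP}. Dryl and Torres passed to general compositions of such integrals and applied them to economics \cite{DT1,DT2}. The Euler--Lagrange equations of these works need the same smoothness of the data on every time scale.

The equation of \cite{MT} combines a delta and a nabla equation with the weights $\mathcal{J}_\nabla(y)$ and $\mathcal{J}_\Delta(y)$. The weights change when the initial time moves. Hence the tail of an optimal plan is in general not optimal, and a planner who reconsiders the plan will abandon it. The remedy of Strotz \cite{S} and Pollak \cite{P} is consistent planning: at each time one acts optimally, knowing that one's successors will do the same. On a finite time scale this is backward induction. On an interval it leads to an extended Hamilton--Jacobi--Bellman system \cite{BKM,EL,K}.

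The solvability of that system is a delicate matter. For deterministic problems with non-constant discounting, Ekeland and Lazrak \cite[Theorem~5]{EL} announce a local existence theorem of Ekeland and Nirenberg for analytic data. Yong \cite{Y} constructs linear-quadratic equilibria as limits of games on finite partitions. In \cite[Section~4]{BKM} existence is left open and the passage from discrete to continuous time is heuristic. Recent work on stochastic problems in continuous time contains well-posedness theorems, and also an example with smooth data and no continuous equilibrium \cite{R1,R2}. We know of no earlier result that relates solvability to the geometry of the set of decision times.

In this paper we find that relation. We consider scalar problems that are periodic in the state and have analytic strictly convex Lagrangians and smooth terminal costs $g$. We look for regular equilibria over a short horizon. Their existence is governed by the inequality
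\begin{equation}
\label{eq:rough}
|\hat g(k)|\le B\; e_{c\sqrt{|k|}}(b,a)^{-2},\qquad k\in\mathbb{Z}.
\end{equation}
With a large $c$ and an extra power of $k$, it is sufficient (Theorem~\ref{thm:suf}). With a small $c$, it is necessary, provided that the problem is nondegenerate and all terminal costs but one are analytic (Theorem~\ref{thm:nec}). The constants do not depend on the time scale. Under these provisos, the usual time scales behave very differently.
\begin{itemize}
\item With step $h$ and data of exact Gevrey order $s>2$, backward induction stays uniformly regular for a number of periods of order $h^{-2/s}$ (Corollary~\ref{cor:disc}).
\item On the quantum scale $\{-q^j\}\cup\{0\}$, a local equilibrium exists if and only if $|\hat g(k)|\le |k|^C\exp\big(-\log^2|k|/(4\log(1/q))\big)$ for some $C$ and all $|k|\ge2$ (Corollary~\ref{cor:self}).
\item If the time scale has upper box dimension $d$ at its final point, the critical Gevrey index is $2/d$ (Corollary~\ref{cor:dim}).
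\end{itemize}
Inequality \eqref{eq:rough} also governs the convergence of backward induction on finite subsets that fill up the time scale (Theorem~\ref{thm:conv}).

The reason is that the trajectories $X(t,\xi)$, labelled by their final positions, satisfy a nonlinear system with principal part $X^{\Delta\nabla}=\kappa\,\partial_\xi X$. On an interval this is the heat equation with time and space exchanged. Its link with the Gevrey index $2$ is classical \cite{G}; see \cite{GL} for a nonlinear version. On a general time scale, each Fourier mode solves the equation of a Krein string \cite{KK} with an imaginary spectral parameter. We borrow time-dependent Fourier weights from \cite{FT} and the truncation of weights from \cite{A}. Reading the box dimension from the lengths of the gaps is standard \cite{LP}.


\section{Our goal}

We place the final time at $b=0$. Throughout, $\T\subset[-1,0]$ is compact, $\max\T=0$, $a=\min\T<0$ and $T=|a|$. We put $\nu(t)=t-\rho(t)$, with $\rho(a)=a$. Periodic means $2\pi$-periodic. For $i=1,\dots,m$, where $m\ge2$, let $\mathcal{J}_i(t,y)$ be one of the two functionals
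\[
\int_t^0 L_i(\tau,y^\sigma,y^\Delta)\,\Delta\tau+g_i(y(0)),\qquad
\int_t^0 L_i(\tau,y^\rho,y^\nabla)\,\nabla\tau+g_i(y(0)).
\]
The planner at time $t$ wishes to minimize $H(t,\mathcal{J}_1(t,y),\dots,\mathcal{J}_m(t,y))$. The following hypotheses on the \emph{data} $L$, $H$, $g$ are always in force.
\begin{itemize}
\item[(H1)] Each $L_i(t,x,v)$ is real-analytic on $\R^3$, nonnegative and periodic in $x$. Moreover $\partial_v^2L_i>0$, and $L_i/|v|\to\infty$ as $|v|\to\infty$, uniformly in $t\in[-1,0]$ and $x$.
\item[(H2)] $H(t,V)$ is real-analytic on $\R\times(0,\infty)^m$, and all components of its gradient $N(t,V)=\partial_VH(t,V)$ are positive.
\item[(H3)] $g:\R\to(0,\infty)^m$ is periodic and of class $C^\infty$.
\end{itemize}

\begin{remark}
The choice $H=V_1V_2$ gives the product \eqref{eq:prod}, with terminal costs in place of a prescribed final state. The choice $H=\sum_i\exp(r_it)V_i$, with $L_i$ containing the factor $\exp(-r_it)$, describes a committee whose members discount at different rates.
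\end{remark}

To treat both kinds of integral at once, put $\Lambda_i(t,h,x,v)=L_i(t-h,x,v)$ for a delta integral and $\Lambda_i(t,h,x,v)=L_i(t,x-hv,v)$ for a nabla integral. Crossing a gap $(t-h,t)$ with velocity $v$ and arriving at $x$ then costs $h\Lambda(t,h,x,v)\in\R^m$. For $w\in C^1(\R,(0,\infty)^m)$ and $h\ge0$ define
\begin{align*}
D(t,h,x,v;w)&=\Lambda(t,h,x+hv,v)+v\int_0^1w'(x+\theta hv)\,d\theta,\\
\mathcal{H}(t,h,x,v;w)&=\int_0^1N\big(t-h,w(x)+\theta hD\big)\cdot D\,d\theta .
\end{align*}
Suppose that $w$ is the vector of costs from time $t$ onwards. A planner who leaves $x$ at time $t-h$ with velocity $v$ faces the costs $h\Lambda+w(x+hv)=w(x)+hD$. That planner's objective is $H(t-h,w(x))+h\mathcal{H}$.

\begin{definition}
\label{def:eq}
Let $W:\T\times\R\to(0,\infty)^m$ be continuous and periodic in $x$, with $W_i\ge1/K$ and $\|W(t,\cdot)\|_{C^{4,1}}\le K$ for all $t$. We call $W$ a $K$-regular equilibrium if $W(0,\cdot)=g$ and, for all $t\in\T\setminus\{a\}$ and $x\in\R$,
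\begin{equation}
\label{eq:HJB}
W^\nabla(t,x)=-D\big(t,\nu(t),x,u;W(t,\cdot)\big),
\end{equation}
where $u=u(t,x)$ minimizes $v\mapsto\mathcal{H}(t,\nu(t),x,v;W(t,\cdot))$ over $\R$. A regular equilibrium is one that is $K$-regular for some $K$.
\end{definition}

On a finite time scale, \eqref{eq:HJB} is exactly backward induction. On an interval it is the extended Hamilton--Jacobi--Bellman system $W_t+uW_x+L=0$, in which $u$ minimizes $N(t,W)\cdot(L+vW_x)$.

\medskip

We ask: \emph{for which terminal costs does a given time scale carry a regular equilibrium?}

\medskip

Let $u_0(x)$ be the unique root of $N(0,g(x))\cdot(L_v(0,x,u_0)+g'(x))=0$, and put
\[
\kappa(x)=\frac{\dot N\cdot(g'+L_v)}{N\cdot L_{vv}},\qquad
\dot N=\partial_tN-(\partial_VN)L .
\]
Here $N$ and its derivatives are evaluated at $(0,g(x))$, and $L$ and its derivatives at $(0,x,u_0(x))$. The problem is \emph{nondegenerate} if $\kappa$ has no zeros. For the product $H=V_1V_2$,
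\begin{equation}
\label{eq:kprod}
\kappa=\frac{(g_1'+\partial_vL_1)(g_2L_1-g_1L_2)}
{g_1\,(g_2\,\partial_v^2L_1+g_1\,\partial_v^2L_2)} .
\end{equation}
Thus nondegeneracy says that the two factors prefer different velocities and that their ratio is changing.


\section{Preliminaries to the study of equilibria}

For the calculus on time scales we refer to \cite{AG,BP}. We use the rules $f^\rho=f-\nu f^\nabla$ and $(f_1f_2)^\nabla=f_1^\nabla f_2+f_1^\rho f_2^\nabla$, and the chain rule
\begin{equation}
\label{eq:chain}
\psi(f)^\nabla=\Big(\int_0^1\psi'(f-\theta\nu f^\nabla)\,d\theta\Big)f^\nabla .
\end{equation}
A nabla integral from $s$ to $t$ involves only the points of $(s,t]$. Equations containing nabla derivatives are required for $t>a$. For $\tau\in[a,0]$, let $\tau_-\le\tau\le\tau_+$ be the nearest points of $\T$ on either side. For continuous $\varphi$,
\begin{equation}
\label{eq:leb}
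\int_s^t\varphi(\tau,\rho(\tau))\,\nabla\tau=\int_s^t\varphi(\tau_+,\tau_-)\,d\tau .
\end{equation}

For $p\ge0$ and $s\le t$ in $\T$, the exponential function is
\[
e_p(t,s)=\exp\big(p\,|\T\cap[s,t]|\big)\prod_{s<\tau\le t}(1+p\nu(\tau)),
\]
where $|\cdot|$ is Lebesgue measure. We write $E(p)=e_p(0,a)$. An \emph{approximating sequence} for $\T$ is a sequence of finite sets $\T_j\subset\T$ that contain $a$ and $0$ and converge to $\T$ in the Hausdorff distance.

\begin{lemma}{\rm (The exponential function).}
\label{lem:exp}
Let $p>0$ and $e=e_p(\cdot,a)$.

(i) $1+p(t-s)\le e_p(t,s)\le\exp(p(t-s))$, and $e_{p+p'}\le e_pe_{p'}$ for $p'\ge0$.

(ii) $e^\nabla=pe^\rho$, and $\int_t^0e(\tau)^{-1}\nabla\tau\le1/(pe(t))$.

(iii) Let $e^{(j)}$ be the function $e$ of the $j$th set of an approximating sequence. Then $e^{(j)}\le e$ on $\T_j$, and $e^{(j)}(t_j)\to e(t)$ whenever $\T_j\ni t_j\to t$.

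(iv) The upper box dimension of $\T$ is $\limsup_{p\to\infty}\log\log E(p)/\log p$.
\end{lemma}

\begin{proof}
Part (i) and the identity $e^\nabla=pe^\rho$ follow from the product formula. The identity gives $(1/e)^\nabla=-p/e$, which proves (ii).

We have $\log e(t)=\int_a^t\chi(\tau_+-\tau_-)\,d\tau$, where $\chi(h)=h^{-1}\log(1+ph)$ and $\chi(0)=p$. The function $\chi$ is continuous and decreasing. The points $\tau_\pm$ computed in $\T_j$ enclose those computed in $\T$, and converge to them for all but countably many $\tau$. This proves (iii).

Put $M(p)=p|\T|+\sum_\tau\min(p\nu(\tau),1)$. Then $1+M(p)=p\,|\T+[0,1/p]|$, so the upper box dimension is $\limsup\log(1+M(p))/\log p$. For large $p$ we have $M(p)\ge1$ and $M(p)/2\le\log E(p)\le M(p)\log(1+p)$. This proves (iv).
\end{proof}

Put $\lambda_k=(1+|k|)^{1/2}$. A weight $w$ on $\T\times\mathbb{Z}$ is \emph{admissible} if
\[
1\le w(t,k)\le\lambda_k^{10}\exp(2\lambda_k),\qquad w(t,k+l)\le w(t,k)\,w(t,l).
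\]
For $f(t,\xi)$ periodic in $\xi$, with ld-continuous Fourier coefficients, let
\[
\|f\|_w=\sum_k\ \sup_{t\in\T}w(t,k)|\hat f(t,k)| .
\]
The functions of finite norm form a Banach algebra, and $\sup|f|\le\|f\|_w$. For vectors we take the maximum over the components.

\begin{lemma}{\rm (Analytic substitutions).}
\label{lem:alg}
Let $z^\circ:\R/2\pi\mathbb{Z}\to\R^n$ be smooth, and let $\Phi(\xi,z)$ be real-analytic near its graph. For every small enough $r>0$ and every trigonometric polynomial $z^0$ with $\sup|z^0-z^\circ|\le r$, there is a constant $M$ with the following property. For every $\T$ and every admissible $w$, the map $z\mapsto\Phi(\xi,z)$ and its first two Fr\'echet derivatives are bounded by $M$, in the norm $\|\cdot\|_w$, on the ball $\|z-z^0\|_w\le r$.
\end{lemma}

\begin{proof}
For small $r$, $\Phi$ has a bounded holomorphic extension to the set where $|\mathrm{Im}\,\xi|<4r$ and $|z-z^\circ(\mathrm{Re}\,\xi)|<4r$. Hence $\Phi(\xi,z^0(\xi)+\zeta)=\sum_\alpha\Phi_\alpha(\xi)\zeta^\alpha$ is bounded and holomorphic for $|\zeta|<2r$ and $|\mathrm{Im}\,\xi|<\varsigma$, with some $\varsigma>0$. Cauchy's estimates give $|\hat\Phi_\alpha(k)|\le C(2r)^{-|\alpha|}\exp(-\varsigma|k|)$. Thus $\|\Phi_\alpha\|_w\le C'(2r)^{-|\alpha|}$ for all admissible $w$. The series and its derivatives converge uniformly on the ball.
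\end{proof}

We shall count $t$ and $\nu(t)$ among the components of $z$, with reference value $0$. Their norms are $O(T)$.

The next lemma is the source of the necessary condition. Its constants do not depend on the time scale.

\begin{lemma}{\rm (A string with imaginary spectral parameter).}
\label{lem:string}
Let $\varepsilon=1/20$, $\lambda\ge1/T$, $0\le p\le\varepsilon\lambda$ and $e=e_p(\cdot,a)$. Let $f_1,f_2$ be ld-continuous, and let $\zeta,\eta:\T\to\mathbb{C}$ be continuous and satisfy
\[
\zeta^\nabla=\eta^\rho+f_1,\qquad\eta^\nabla=\pm\ii\lambda^2\zeta+f_2,\qquad\zeta(0)=0 .
\]
Then, with an absolute constant $C$,
\begin{align}
\lambda^2\sup e^2|\zeta|&\le C\big(\lambda^2|\zeta(a)|+T\lambda^2\sup(e^\rho)^2|f_1|+\sup e^2|f_2|\big),\label{eq:L1}\\
e(0)^2|\eta(0)|&\le C\big(T\lambda^2\sup e^2|\zeta|+T\sup e^2|\eta^\nabla|+\sup e^2|f_1|\big).\label{eq:L2}
\end{align}
\end{lemma}

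\begin{proof}
By conjugation we may take the plus sign. Let $(\zeta_0,\eta_0)$ solve the homogeneous equations with $\zeta_0(a)=0$ and $\eta_0(a)=1$. Define real functions by
\[
n_1=|\eta_0|^2,\qquad n_2+\ii n_4=\lambda\eta_0\bar\zeta_0,\qquad n_3=\lambda^2|\zeta_0|^2 .
\]
We have $\mathrm{Re}(\eta_0^\rho\bar\zeta_0)=\mathrm{Re}(\eta_0\bar\zeta_0)$ and $\mathrm{Im}(\eta_0^\rho\bar\zeta_0)=\mathrm{Im}(\eta_0^\rho\bar\zeta_0^\rho)$. The product rule therefore gives
\begin{equation}
\label{eq:cyc}
n_2^\nabla=\lambda n_1^\rho,\quad n_3^\nabla=\lambda(n_2+n_2^\rho),\quad
n_4^\nabla=\lambda n_3,\quad n_1^\nabla=\lambda(n_4+n_4^\rho).
\end{equation}
So all four functions are nonnegative and nondecreasing, and their sum $n$ satisfies $n^\nabla\ge\lambda n^\rho$. Also
\[
n_3^\nabla=\lambda^2\big(2\,\mathrm{Re}(\eta_0^\rho\bar\zeta_0)-\nu|\eta_0^\rho|^2\big)
\le\lambda(n_1^\rho+n_3)=(n_2+n_4)^\nabla .
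\]
Hence $n_3\le n_2+n_4\le\sqrt{2n_1n_3}$, which gives $n_3\le2n_1$ and $n_1\le n\le5n_1$.

Put $x=\lambda\nu$. By \eqref{eq:cyc}, $n_1\ge xn_4\ge x^2n_3\ge x^3n_2\ge x^4n_1^\rho$. It follows that
\begin{equation}
\label{eq:grow}
(1+x)\lambda|\zeta_0|\le3|\eta_0|,\qquad
n\ge\max(1+x,\,x^4/5)\,n^\rho\ge(1+2\varepsilon x)^4n^\rho .
\end{equation}
For the last inequality, consider $x\le2$ and $x\ge2$ separately.

Let $\psi=n^{1/2}/e^2$, so that $\psi(a)=1$. At a left-scattered point, $\psi/\psi^\rho\ge(1+2\varepsilon x)/(1+\varepsilon x)$. At a left-dense point, $\psi^\nabla\ge(\frac12-2\varepsilon)\lambda\psi$. In both cases $\psi^\nabla\ge\varepsilon\lambda\psi/(1+x)$. Likewise $(n^{1/2})^\nabla\ge\varepsilon\lambda(n^\rho)^{1/2}$, that is, $(n^{-1/2})^\nabla\le-\varepsilon\lambda n^{-1/2}$. Thus $\psi$ increases, and
\begin{equation}
\label{eq:ints}
\int_a^t\frac{\lambda\psi}{1+\lambda\nu}\,\nabla\tau\le C\psi(t),\qquad
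|\eta_0(t)|\int_t^0\frac{\nabla\tau}{|\eta_0|}\le\frac C\lambda .
\end{equation}

Denote the bracket in \eqref{eq:L1} by $\Sigma$. The Wronskian $\omega=\zeta\eta_0-\eta\zeta_0$ satisfies $\omega(a)=\zeta(a)$ and $\omega^\nabla=f_1\eta_0^\rho-f_2\zeta_0$. By \eqref{eq:grow} and \eqref{eq:ints},
\[
\lambda^2|\omega(t)|\le\Sigma+\Sigma\int_a^t\Big(\frac{\psi^\rho}{T}+\frac{3\lambda\psi}{1+\lambda\nu}\Big)\nabla\tau\le C\Sigma\psi(t).
\]
So $\omega_0=\omega/\eta_0$ satisfies $\lambda^2e^2|\omega_0|\le C\Sigma$.

Let $\beta=\eta(0)/\eta_0(0)$, $\tilde\eta=\eta-\beta\eta_0$ and $\tilde\zeta=\zeta-\beta\zeta_0$. Since $\zeta\eta_0^\rho-\eta^\rho\zeta_0=\omega^\rho+\nu f_1\eta_0^\rho$, the quotient rule gives
\[
(\tilde\eta/\eta_0)^\nabla=\big(f_2+\ii\lambda^2(\omega_0^\rho+\nu f_1)\big)/\eta_0,\qquad\tilde\eta(0)=0 .
\]
The numerator has modulus at most $C\Sigma/(e^\rho)^2$, and $e^\rho(\tau)\ge e(t)$ for $\tau>t$. By \eqref{eq:ints}, $\lambda e^2|\tilde\eta|\le C\Sigma$. As $\tilde\zeta=\omega_0+\tilde\eta\zeta_0/\eta_0$, we get $\lambda^2e^2|\tilde\zeta|\le C\Sigma$. Finally, $e^2|\beta\zeta_0|$ is nondecreasing and $\beta\zeta_0(0)=-\tilde\zeta(0)$. This proves \eqref{eq:L1}.

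Let $t_*$ be the largest point of $\T$ with $t_*\le-1/\lambda$. Then $e(0)\le2e(\tau)$ for all $\tau>t_*$ in $\T$, and
\[
e(0)\le\exp(\varepsilon)\,e(\sigma(t_*))\le2\lambda|t_*|\,e(t_*).
\]
Integrating the first equation from $t_*$ to $0$ gives
\[
|\eta(0)|\le|\zeta(t_*)|/|t_*|+\sup_{\tau>t_*}|f_1|+T\sup_{\tau>t_*}|\eta^\nabla| .
\]
Multiplication by $e(0)^2$ yields \eqref{eq:L2}.
\end{proof}

We turn to the problem faced by a single planner.

\begin{lemma}{\rm (One decision).}
\label{lem:step}
Fix $K$. For every large enough $R$ there is $T_0>0$ such that the following holds whenever $-T_0\le t-h\le t\le0$ and $w$ is periodic with $w_i\ge1/K$ and $\|w\|_{C^{4,1}}\le K$. The function $v\mapsto\mathcal{H}(t,h,x,v;w)$ has a unique minimizer $u$, which is the only zero of $\partial_v\mathcal{H}$ in $[-R,R]$. As a function of $x$, $u$ is bounded in $C^3$, and it depends continuously in $C^3$ on $(t,h,w)\in\R^2\times C^4$.
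\end{lemma}

\begin{proof}
For $|v|\ge R$ and every $i$, (H1) gives $D_i(v)\ge\Lambda_i-K|v|>D_i(0)$. By (H2), $\mathcal{H}(v)>\mathcal{H}(0)$. Next,
\begin{equation}
\label{eq:Hv}
\partial_v\mathcal{H}=N(t-h,w(x)+hD)\cdot\big(\Lambda_v+h\Lambda_x+w'(x+hv)\big).
\end{equation}
Hence $\partial_v^2\mathcal{H}=N\cdot L_{vv}+O(h)$ has a positive lower bound on $[-R,R]$. The implicit function theorem gives the remaining assertions.
\end{proof}

The last preliminary result is the Euler--Lagrange system for equilibria. A \emph{labelling} is a smooth function $\phi$ with $\phi'>0$ and $\phi(\xi)-\xi$ periodic. From now on a prime on a function of $(t,\xi)$ denotes $\partial_\xi$. We consider functions $X,V,v,Q$ of $(t,\xi)$, with $X-\xi,V,v,Q$ periodic, such that
\begin{equation}
\label{eq:S}
\begin{gathered}
X^\nabla=v,\qquad V^\nabla=-\Lambda,\qquad Q^\rho=-N^\rho\cdot\Lambda_v,\\
Q^\nabla=-N^\rho\cdot\Lambda_x+N^\nabla\cdot V'/X',\\
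X(0)=\phi,\qquad V(0)=g\circ\phi,\qquad Q(0)=(N(0,g)\cdot g')\circ\phi .
\end{gathered}
\end{equation}
Here $\Lambda=\Lambda(t,\nu,X,v)$ and $N=N(t,V)$. By the second equation and \eqref{eq:chain}, both $N^\rho=N(t-\nu,V+\nu\Lambda)$ and $N^\nabla$ are analytic functions of $(t,\nu,X,V,v)$. When the weights $N$ are constant, as they are in the equations of \cite{MT}, the term with $V'/X'$ disappears.

\begin{proposition}{\rm (The Euler--Lagrange system).}
\label{prop:EL}
Fix $K$ and a labelling $\phi$. The following holds if $T$ is small enough.

(i) For every $K$-regular equilibrium $W$, system \eqref{eq:S} has a solution with $V=W(t,X)$ and $QX'=N\cdot V'$. As $T\to0$, the functions $X-\phi$, $V-g\circ\phi$ and $v-u_0\circ\phi$ tend to $0$ in $C^3$, uniformly in $t$, $\T$ and $W$.

(ii) Conversely, suppose that a solution of \eqref{eq:S} has $X'\ge1/2$, that $X,V,Q$ are continuous and $v,v'$ are ld-continuous in $t$, and that $\|X-\xi\|_{C^5}$, $\|V\|_{C^5}$ and $\|v\|_{C^1}$ are at most $K$. Then $W(t,X)=V$ defines a $K'$-regular equilibrium, where $K'$ depends only on $K$ and the data.
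\end{proposition}

\begin{proof}
We begin with three identities. Let $W$ and $W_x$ be continuous, $X^\nabla=v$ and $V=W(t,X)$. Splitting a difference quotient shows that $V^\nabla(t)$ exists if and only if $W^\nabla(t,X^\rho(t))$ does, and that
\[
V^\nabla=W^\nabla(t,X^\rho)+v\int_0^1W_x(t,X^\rho+\theta\nu v)\,d\theta .
\]
So \eqref{eq:HJB} at $x=X^\rho$, with $u=v$, is equivalent to $V^\nabla=-\Lambda$. Assume this, and differentiate the integrated equations for $X$ and $V$ in $\xi$. We get $\nu v'=X'-(X')^\rho$ and $(V')^\nabla=-\Lambda_xX'-\Lambda_vv'$. Formula \eqref{eq:Hv} at $x=X^\rho$ becomes
\begin{equation}
\label{eq:I1}
X'\,\partial_v\mathcal{H}=(N\cdot V')^\rho+(X')^\rho\,N^\rho\cdot\Lambda_v .
\end{equation}
If moreover $Q^\rho=-N^\rho\cdot\Lambda_v$, the product rule gives
\begin{equation}
\label{eq:I2}
(QX'-N\cdot V')^\nabla=X'\,(Q^\nabla+N^\rho\cdot\Lambda_x)-N^\nabla\cdot V' .
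\end{equation}

(i) By Lemma~\ref{lem:step}, $W^\nabla$ is bounded, so $W$ is Lipschitz in $t$. By interpolation, $t\mapsto W(t,\cdot)$ is continuous into $C^4$, and $W(t,\cdot)\to g$ in $C^4$ uniformly as $T\to0$. The equation
\[
X(t)=\phi(\xi)-\int_t^0u(\tau,X^\rho(\tau))\,\nabla\tau
\]
is a fixed point problem for a contraction of $C(\T)$ that is of class $C^3$ in $(X,\xi)$. Its solution is therefore $C^3$ in $\xi$. With $v=u(t,X^\rho)$ and $V=W(t,X)$, the stated limits follow from Lemma~\ref{lem:step}. In particular $X'>0$. Put $Q=N\cdot V'/X'$. Since $\partial_v\mathcal{H}=0$, \eqref{eq:I1} gives the third equation of \eqref{eq:S}, and then \eqref{eq:I2} gives the fourth.

(ii) The function $W$ is continuous and bounded in $C^5$, so $W_x$ is continuous. Also $W_i\ge\min g_i$, because $\Lambda_i\ge0$. By \eqref{eq:I2} and the terminal conditions, $QX'=N\cdot V'$. By \eqref{eq:I1}, $\partial_v\mathcal{H}=0$. Lemma~\ref{lem:step}, with $R\ge K$, shows that $v$ is the minimizer. As $X^\rho(t,\cdot)$ is onto, \eqref{eq:HJB} holds for every $x$.
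\end{proof}


\section{Main Results}

Theorems~\ref{thm:suf} and \ref{thm:nec} are the two sides of inequality \eqref{eq:rough}.

\begin{theorem}{\rm (The sufficient condition).}
\label{thm:suf}
Assume (H1)--(H3). There are $A,K>0$, depending only on the data, and for each $B>0$ there is $T_0>0$, with the following property. Every time scale with $T\le T_0$ and
\begin{equation}
\label{eq:suf}
(1+|k|)^8\,E\big(A\sqrt{|k|}\big)^2\,|\hat g(k)|\le B\qquad\text{for all }k\in\mathbb{Z}
\end{equation}
carries a $K$-regular equilibrium.
\end{theorem}

\begin{theorem}{\rm (The necessary condition).}
\label{thm:nec}
Assume (H1)--(H3). Suppose that the problem is nondegenerate and that $g_2,\dots,g_m$ are real-analytic. There are $c,B>0$, depending only on the data, and for each $K$ there is $T_0>0$, with the following property. If a time scale with $T\le T_0$ carries a $K$-regular equilibrium, then
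\begin{equation}
\label{eq:nec}
E\big(c\sqrt{|k|}\big)^2\,|\hat g_1(k)|\le B\qquad\text{for all }k\in\mathbb{Z}.
\end{equation}
\end{theorem}

\begin{remark}
Nothing is assumed about the structure of $\T$. It may be finite, or a Cantor set of any measure, and neighbouring gaps may have unrelated sizes.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
We solve \eqref{eq:S} with $\phi(\xi)=\xi$, for the unknowns
\[
Y=(X-\xi,\,V-g),\qquad\Pi=Q^\rho-Q(0).
\]
Since $N\cdot L_{vv}>0$, the analytic implicit function theorem solves the third equation of \eqref{eq:S} for $v$ near the terminal values. The system becomes
\begin{equation}
\label{eq:fix}
\begin{aligned}
Y(t)&=-\int_t^0F(\xi,\tau,\nu,g,g',Y,\Pi)\,\nabla\tau,\\
\Pi(t)&=-\int_{\rho(t)}^0G(\xi,\tau,\nu,g,g',Y,\Pi,Y')\,\nabla\tau,
\end{aligned}
\end{equation}
with $Q(t)=Q(0)-\int_t^0G\,\nabla\tau$. The functions $F$ and $G$ are analytic near the graph of $\xi\mapsto(0,0,g(\xi),g'(\xi),0,\dots,0)$, and do not depend on $\T$.

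Take $r\le1$ from Lemma~\ref{lem:alg} for $F$ and $G$. Choose $k_0$ with $\sum_{|k|>k_0}(1+|k|)^6|\hat g(k)|\le r/4$. Let $g^0$ be the Fourier sum of $g$ of degree $k_0$. Let $M$ be the constant of the lemma for the centre $(0,0,g^0,(g^0)',0,\dots,0)$. Put $A_0=4M/r$ and $A=2A_0$, and assume $A_0T\le1$. With $e=e_{A_0\lambda_k}(t,a)$, define
\[
w_0=\lambda_k^8\,e^2,\qquad w_1=\lambda_k^9\,e\,e^\rho,\qquad w_2=\lambda_k^{10}\,e^2 .
\]
These weights are admissible by Lemma~\ref{lem:exp}(i), because $\lambda_k$ is both subadditive and submultiplicative. Since $e=(1+A_0\lambda_k\nu)e^\rho\le2\lambda_ke^\rho$, we have $w_0\le2w_1$. Also $w_0,w_1\le w_2$ and $\|Y'\|_{w_0}\le\|Y\|_{w_2}$.

Each integration gains half a derivative:
\begin{equation}
\label{eq:gain}
\Big\|\int_t^0f\,\nabla\tau\Big\|_{w_2}\le\frac{\|f\|_{w_1}}{A_0},\qquad
\Big\|\int_{\rho(t)}^0f\,\nabla\tau\Big\|_{w_1}\le\frac{\|f\|_{w_0}}{A_0}.
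\end{equation}
Indeed, $e^\rho(\tau)\ge e(t)$ for $\tau\in(t,0]$, and $e(\tau)\ge e(t)$ for $\tau\in(\rho(t),0]$. Lemma~\ref{lem:exp}(ii) therefore gives
\[
\int_t^0\frac{\nabla\tau}{e\,e^\rho}\le\frac1{A_0\lambda_k\,e(t)^2},\qquad
\int_{\rho(t)}^0\frac{\nabla\tau}{e^2}\le\frac1{A_0\lambda_k\,e(t)\,e^\rho(t)},
\]
which is \eqref{eq:gain}, frequency by frequency.

Next we check that the data lie in the ball of Lemma~\ref{lem:alg}. For $k\ne0$ we have $A_0\lambda_k\le A\sqrt{|k|}$. By \eqref{eq:suf}, there is $k_1>k_0$, depending on $B$ but not on $\T$, such that
\[
\sum_{|k|>k_1}(1+|k|)^6E(A_0\lambda_k)^2|\hat g(k)|\le r/2 .
\]
For small $T$ we have $E(A_0\lambda_k)^2\le2$ when $|k|\le k_1$. Hence $(g,g')$ is within $r$ of $(g^0,(g^0)')$ in all three norms. For small $T$ the norms of $t$ and $\nu$ are also at most $r$.

Let $\mathcal{B}$ be the set where $\max(\|Y\|_{w_2},\|\Pi\|_{w_1})\le r/2$. On $\mathcal{B}$, Lemma~\ref{lem:alg} gives $\|F\|_{w_1}\le M$ and $\|G\|_{w_0}\le M$, with Lipschitz constants at most $2M$. By \eqref{eq:gain}, the right side of \eqref{eq:fix} maps $\mathcal{B}$ into itself with Lipschitz constant at most $2M/A_0\le1/2$. Its fixed point has $X'\ge1/2$. Moreover $Y$ is bounded in $C^5$, and $v$, the first component of $F$, is bounded in $C^1$, by constants that depend only on the data. Proposition~\ref{prop:EL}(ii) completes the proof.
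\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We divide the argument into five steps.

\smallskip
\emph{Step 1: reduction to a string.}
For a labelling $\phi$, take the solution of Proposition~\ref{prop:EL}(i). Define $U$ by
\[
Q+N(t,V)\cdot L_v(t,X,U)=0 .
\]
By (H1), $U$ is an analytic function of $(t,X,V,Q)$. Put
\[
\ell=L_v(t,X,U),\qquad S=X',\qquad P=V'+\ell S,\qquad Z=(X-\xi,V,U,P,S).
\]
Note that $N\cdot P=0$. Define $\kappa_0$ by $2\pi/\kappa_0=\int_0^{2\pi}dx/\kappa(x)$. The solution $\phi^\circ$ of $\phi'=\kappa(\phi)/\kappa_0$, $\phi(0)=0$, is a labelling. Let $Z^\circ(\xi)$ be the terminal value of $Z$ for this labelling.

In this proof, an \emph{analytic expression} is a function of $(\xi,t,\nu,Z)$ that is analytic near the graph of $(0,0,Z^\circ)$ and does not depend on $\phi$, $\T$ or $W$. We claim the following for $\phi$ near $\phi^\circ$ and small $T$.
\begin{itemize}
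\item[(a)] $V'$, $X^\nabla$, $V^\nabla$ and $U^\nabla$ are analytic expressions. The expression $\Phi$ for $U^\nabla$ satisfies $\partial_S\Phi(\xi,0,0,Z^\circ)=\kappa_0$.
\item[(b)] $X^\nabla=U^\rho+f$, where $f$ is $\nu$ times an analytic expression. Both $f'$ and $P^\nabla$ have the form $\Gamma_1+\Gamma_2S^\rho$ with analytic expressions $\Gamma_1,\Gamma_2$.
\item[(c)] $P(0)$ is an analytic expression $\Psi$ in $\xi$ and the other components of $Z(0)$.
\end{itemize}

First, $Q=-N\cdot\ell$ and $V'=P-\ell S$ are analytic expressions. The third and fourth equations of \eqref{eq:S} give
\[
Q+N^\rho\cdot\Lambda_v=\nu\,(-N^\rho\cdot\Lambda_x+N^\nabla\cdot V'/S).
\]
At $\nu=0$ this equation for $v$ has the simple root $v=U$. The actual $v$ is close to that root by Proposition~\ref{prop:EL}(i). So $v$ is an analytic expression, and hence so are $V^\nabla$ and $Q^\nabla$. By \eqref{eq:chain}, the same holds for $U^\nabla$ and $\ell^\nabla$. Differentiating $Q=-N\cdot\ell$ at $\nu=0$, we find
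\[
\Phi(\xi,t,0,Z)=\frac{N\cdot(L_x-L_{tv}-UL_{xv})-\dot N\cdot P/S}{N\cdot L_{vv}},
\]
with $L$ evaluated at $(t,X,U)$ and $N$ at $(t,V)$. At $t=0$ we have $S=\phi'$ and $P=(g'+L_v)\phi'$. Thus $\partial_S\Phi=\kappa(\phi)/\phi'$ there, which proves (a).

By the first three equations of \eqref{eq:S}, $U^\rho$ and $\ell^\rho$ are analytic functions of $(t,\nu,X,V,v)$. At $\nu=0$ they reduce to $v$ and $\Lambda_v$. Hence $f=v-U^\rho=\nu\gamma$ and $\ell^\rho-\Lambda_v=\nu\tilde\gamma$, with $\gamma,\tilde\gamma$ analytic in $(t,\nu,X,V,v)$. Using $\nu v'=S-S^\rho$, we obtain
\begin{align*}
f'&=\nu(\gamma_XS+\gamma_V\cdot V')+\gamma_v\,(S-S^\rho),\\
P^\nabla&=(\ell^\nabla-\Lambda_x)S+\tilde\gamma\,(S-S^\rho).
\end{align*}
This proves (b). For $i\ge2$ we have $P_i=(g_i'(X)+\ell_i)S$ at $t=0$, and $g_i$ is analytic. The relation $N\cdot P=0$ then determines $P_1(0)$. This proves (c).

\smallskip
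\emph{Step 2: the labelling and the norms.}
Let $\varepsilon=1/20$. For $R\ge0$ put
\[
p_k=\min\big(\varepsilon\sqrt{|\kappa_0k|},\,R\big),\qquad e=e_{p_k}(t,a).
\]
Since $p_k$ is subadditive, the weights $e^2$ and $(e^\rho)^2$ are admissible for small $T$. Denote their norms by $\|\cdot\|_R$ and $\|\cdot\|_{R,\rho}$. In particular, $\|\cdot\|_0$ is the unweighted norm. For any $\chi$,
\begin{equation}
\label{eq:easy}
\|\chi\|_{R,\rho}\le\|\chi\|_R,\qquad
\|\chi^\rho\|_{R,\rho}\le\|\chi\|_R,\qquad
\|\chi-\chi(0)\|_R\le T\|\chi^\nabla\|_{R,\rho}.
\end{equation}

Apply Lemma~\ref{lem:alg} to the finitely many expressions of Step~1 and to $\partial_S\Phi$. Use a centre $(0,0,Z^0)$ with $\|Z^0-Z^\circ\|_0\le r/4$. This fixes $r$ and $M$. Constants $C$ below depend only on the data and on these choices.

Let $0<\delta\le r/8$. Choose $\phi$ near $\phi^\circ$ so that $\phi(\xi)-\xi$ is a trigonometric polynomial and $\|Z(0)-Z^\circ\|_0\le\delta$. Let $Z^*$ be a Fourier sum of $Z(0)$, of degree at least that of $\phi(\xi)-\xi$, with $\|Z^*-Z(0)\|_0\le\delta$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $T$, for fixed $K,\delta,\phi,Z^*$, uniformly in $R$, $\T$ and $W$.

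By Proposition~\ref{prop:EL}(i), $Z(t)-Z(0)=o(1)$ in $C^2$. Hence $\|Z-Z(0)\|_0=o(1)$. It follows that
\[
\mathcal{N}(R)=\|Z-Z^*\|_R
\]
is finite, that it is continuous in $R$ by dominated convergence, and that $\mathcal{N}(0)\le\delta+o(1)$.

Call $k$ \emph{high} if $|\kappa_0k|T^2\ge1$, and \emph{low} otherwise. Split each norm accordingly. For low $k$ we have $e^2\le2$, so
\begin{equation}
\label{eq:low}
\text{the low part of }\|Z-Z^*\|_R\text{ is at most }2\delta+o(1).
\end{equation}
For a fixed periodic analytic function $\chi(\xi)$, dominated convergence shows that $\|\chi\|_R=\|\chi\|_0+o(1)$ and that the high part of $\|\chi\|_R$ is $o(1)$. For small $T$, the polynomial $Z^*$ has no high frequencies.

\smallskip
\emph{Step 3: the components other than $S$.}
Suppose that $\mathcal{N}(R)\le r/4$. For small $T$, the functions $Z$, $Z(0)$ and $Z^*$ then lie in the ball of Lemma~\ref{lem:alg}. So our analytic expressions have norm at most $C$. By (b) and \eqref{eq:easy},
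\begin{equation}
\label{eq:f}
\|f\|_R\le CT,\qquad\|f'\|_{R,\rho}+\|P^\nabla\|_{R,\rho}\le C .
\end{equation}
By \eqref{eq:easy} again, $X$, $V$, $U$ and $P$ differ from their terminal values by at most $CT$ in the norm $\|\cdot\|_R$.

For a high $k$, let $\zeta$, $\eta$, $f_1$, $f_2$ be the $k$th Fourier coefficients of $X-\xi$, $U$, $f$, $\Phi-\kappa_0S$. They satisfy the hypotheses of Lemma~\ref{lem:string} with $\lambda^2=|\kappa_0k|$ and $p=p_k$. Moreover
\[
\lambda^2|\zeta|=|\kappa_0|\,|\hat S(k)|,\qquad\lambda^2|f_1|=|\kappa_0|\,|\widehat{f'}(k)| .
\]
Summing \eqref{eq:L2} over high $k$ shows that the high part of $\|U(0)\|_R$ is at most $CT$. The high part of $\|V(0)\|_R$ is at most $|\kappa_0|T^2\|V'\|_R\le CT^2$. The components $X(0)-\xi$ and $S(0)$ agree with those of $Z^*$.

By \eqref{eq:low}, the arguments of $\Psi$ in (c) are thus within $2\delta+o(1)$ of the corresponding components of $Z^*$. So $P(0)$ is within $C\delta+o(1)$ of the fixed analytic function $\Psi(\xi,Z^*)$, and its high part is at most $C\delta+o(1)$. Using \eqref{eq:low} once more, we conclude that every component of $Z-Z^*$ other than $S-S^*$ has norm at most $C\delta+o(1)$.

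\smallskip
\emph{Step 4: the component $S$.}
Write $\Phi^*$ and $\Phi_S^*$ for $\Phi$ and $\partial_S\Phi$ at $(\xi,0,0,Z^*)$. These are fixed analytic functions. Taylor's formula and Step~3 give
\[
\|\Phi-\Phi^*-\Phi_S^*\,(S-S^*)\|_R\le C(\delta+\mathcal{N}(R)^2)+o(1).
\]
By (a) and Lemma~\ref{lem:alg} for the unweighted norm,
\[
\|\Phi_S^*-\kappa_0\|_R=\|\Phi_S^*-\kappa_0\|_0+o(1)\le C\delta+o(1).
\]
So the high part of $\|\Phi-\kappa_0S\|_R$ is at most $C(\delta+\mathcal{N}(R)^2)+o(1)$.

Now sum \eqref{eq:L1} over high $k$. The terms at $t=a$ contribute at most $C\|S-S(0)\|_0=o(1)$. The terms with $f_1$ contribute at most $CT$, by \eqref{eq:f}. Together with \eqref{eq:low} and Step~3, this proves
\begin{equation}
\label{eq:boot}
\mathcal{N}(R)\le r/4\quad\Longrightarrow\quad
\mathcal{N}(R)\le C_1\big(\delta+\mathcal{N}(R)^2\big)+o(1),
\end{equation}
where $C_1\ge1$ does not depend on $\delta$ or $K$.

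Fix $\delta$ so that $4C_1\delta\le\min(r/4,\,1/(4C_1))$. Then take $T_0$ so small that $\mathcal{N}(0)\le2\delta$ and the term $o(1)$ in \eqref{eq:boot} is at most $\delta$. If $\mathcal{N}(R)=4C_1\delta$ for some $R$, then \eqref{eq:boot} gives $\mathcal{N}(R)\le3C_1\delta$, which is absurd. By continuity, $\mathcal{N}(R)<4C_1\delta$ for all $R$. We let $R\to\infty$ and look at $V_1(0)=g_1\circ\phi$:
\begin{equation}
\label{eq:gphi}
\sum_lE\big(\varepsilon\sqrt{|\kappa_0l|}\big)^2\,|\widehat{g_1\circ\phi}(l)|\le C .
\end{equation}

\smallskip
\emph{Step 5: removing the labelling.}
The inverse $\phi^{-1}$ is real-analytic. It extends to a strip $|\mathrm{Im}\,x|\le\varsigma$, on which $|\mathrm{Im}\,\phi^{-1}|\le\beta\varsigma$ for some $\beta>0$. By a shift of contour, the $k$th Fourier coefficient of $\exp(\ii l\phi^{-1})$ has modulus at most $\min\{1,\exp(\varsigma(\beta|l|-|k|))\}$. Expand $g_1=(g_1\circ\phi)\circ\phi^{-1}$ and split the sum at $|l|=|k|/(2\beta)$. With $c=\varepsilon\sqrt{|\kappa_0|/(2\beta)}$, inequality \eqref{eq:gphi} gives
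\[
|\hat g_1(k)|\le C\exp(-\varsigma|k|/2)+C\,E\big(c\sqrt{|k|}\big)^{-2}.
\]
Since $E(p)\le\exp(p)$, this is \eqref{eq:nec}. The choice of $\delta$ and $\phi$ did not involve $K$, so $c$ and $B$ depend only on the data.
\end{proof}

Suppose now that $0$ is left-dense in $\T$. A \emph{local equilibrium} is a regular equilibrium on $\T\cap[t,0]$ for some $t\in\T$, $t<0$. Let $\mathcal{G}_A$ be the class of smooth periodic functions $f$ such that
\[
\sup_k\,e_{A\sqrt{|k|}}(0,t)^2\,|\hat f(k)|<\infty\qquad\text{for some }t\in\T,\ t<0 .
\]
Analytic functions belong to every $\mathcal{G}_A$.

\begin{corollary}
\label{cor:loc}
Let $0$ be left-dense. If all $g_i$ belong to $\bigcap_{A>0}\mathcal{G}_A$, then a local equilibrium exists. If the data are as in Theorem~\ref{thm:nec} and a local equilibrium exists, then $g_1\in\bigcup_{A>0}\mathcal{G}_A$.
\end{corollary}

\begin{proof}
Take $A$ from Theorem~\ref{thm:suf}, and a $t$ that serves for all $g_i$ in the definition of $\mathcal{G}_A$. Choose $t'<0$ in $\T$ so that $(t,t']$ contains at least eight points of $\T$. By Lemma~\ref{lem:exp}(i), $e_p(t',t)\ge c'(1+p)^8$ for some $c'>0$. So \eqref{eq:suf} holds, with a single $B$, on $\T\cap[t'',0]$ for every $t''\in\T\cap[t',0)$. Take $t''$ near $0$. For the second assertion, restrict the equilibrium to a short final segment and apply Theorem~\ref{thm:nec}.
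\end{proof}

\begin{theorem}{\rm (The limit of backward induction).}
\label{thm:conv}
Let $\T_j$ be an approximating sequence for $\T$.

(i) Suppose that $\T$ satisfies the hypotheses of Theorem~\ref{thm:suf}, and let $W$ be the equilibrium constructed there. Then backward induction on $\T_j$ has a unique outcome $W_j$, and
\[
\max_{t\in\T_j}\|W_j(t,\cdot)-W(t,\cdot)\|_{C^4}\to0 .
\]

(ii) Suppose that the data are as in Theorem~\ref{thm:nec}, that $0$ is left-dense, and that $g_1\notin\bigcup_A\mathcal{G}_A$. Then for each $K$ only finitely many $\T_j$ carry a $K$-regular equilibrium.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:exp}(iii), each $\T_j$ satisfies \eqref{eq:suf}. The proof of Theorem~\ref{thm:suf} gives functions $Y_j,Q_j$ and a $K$-regular equilibrium $W_j$. By Lemma~\ref{lem:step} each decision is unique, so $W_j$ is the only outcome of backward induction.

Extend $Y_j,Q_j$ to $[a,0]$ by linear interpolation. They are uniformly Lipschitz in $t$ and bounded in $C^2$ in $\xi$. So every subsequence has a further subsequence along which $Y_j,Y_j',Q_j$ converge uniformly. By \eqref{eq:leb} and dominated convergence, the limit solves \eqref{eq:fix} on $\T$.

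For each $t\in\T$ there are $t_j\in\T_j$ with $t_j\to t$ and $\rho_j(t_j)\to\rho(t)$. For $t=a$ take $t_j=a$. For a left-scattered $t$, use the gap of $\T_j$ that contains $(\rho(t),t)$. For a left-dense $t$, note that every neighbourhood of $t$ eventually contains two points of $\T_j$. By Lemma~\ref{lem:exp}(iii), the weights $w_1,w_2$ of $\T_j$ at $t_j$ tend to those of $\T$ at $t$. Fatou's lemma now shows that the limit lies in $\mathcal{B}$, so it is the unique fixed point there. Thus $W_j-W\to0$ uniformly, and in $C^4$ by interpolation.

(ii) Suppose that infinitely many $\T_j$ carry a $K$-regular equilibrium. Take $T_0$ from Theorem~\ref{thm:nec}, a point $t\in\T\cap(-T_0,0)$, and $t_j\in\T_j$ with $t_j\to t$. Inequality \eqref{eq:nec} holds on infinitely many of the sets $\T_j\cap[t_j,0]$. By Lemma~\ref{lem:exp}(iii) it holds on $\T\cap[t,0]$. Hence $g_1\in\mathcal{G}_c$, a contradiction.
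\end{proof}

We now specialize the time scale, beginning with the discrete case.

\begin{corollary}{\rm (The number of periods).}
\label{cor:disc}
Let the data be as in Theorem~\ref{thm:nec}. Suppose that $g_1$ has exact Gevrey order $s>2$, in the sense that for some $r_1,r_2>0$ and all large $|k|$,
\[
\exp(-r_1|k|^{1/s})\le|\hat g_1(k)|\le\exp(-r_2|k|^{1/s}).
\]
Let $n_K(h)$ be the largest $n\le1/h$ for which $\{-nh,\dots,-h,0\}$ carries a $K$-regular equilibrium. There are $c_1,c_2>0$ such that, for each large $K$ and all sufficiently small $h$,
\[
c_1h^{-2/s}\le n_K(h)\le c_2h^{-2/s}.
\]
\end{corollary}

\begin{proof}
Here $E(p)=(1+ph)^n$. If $n=O(h^{-2/s})$, then $T=nh\to0$ as $h\to0$. Let $n=\lceil c_1h^{-2/s}\rceil$ with $c_1$ small. Since $\log(1+x)\le\frac s2x^{2/s}$, for small $h$ we have
\[
2\log E\big(A\sqrt{|k|}\big)\le sn(Ah)^{2/s}|k|^{1/s}\le\tfrac12r_2|k|^{1/s}.
\]
So \eqref{eq:suf} holds with $B$ independent of $h$, and Theorem~\ref{thm:suf} gives the lower bound.

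If $n_K(h)>c_2h^{-2/s}$, restrict the equilibrium to the last $n=\lfloor c_2h^{-2/s}\rfloor$ periods. Inequality \eqref{eq:nec} at $k=\lceil(ch)^{-2}\rceil$ gives $4^n\le B\exp(r_1k^{1/s})$. This is false for large $c_2$ and small $h$.
\end{proof}

For $s\ge1$ and $r>0$, let $G^s_r$ be the Banach space of real periodic functions with $\sum_k\exp(r|k|^{1/s})|\hat f(k)|<\infty$. The Gevrey class is $G^s=\bigcup_rG^s_r$.

\begin{corollary}{\rm (The critical index is $2/d$).}
\label{cor:dim}
Let $0$ be left-dense, and let $d$ be the limit, as $t\uparrow0$, of the upper box dimension of $\T\cap[t,0]$.

(i) If $sd<2$ and all $g_i$ belong to $G^s$, then a local equilibrium exists.

(ii) Let $sd>2$ and $r>0$, and fix positive analytic $g_2,\dots,g_m$. The positive $g_1\in G^s_r$ for which the problem is nondegenerate form an open set. Those among them that admit a local equilibrium form a meagre set.
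\end{corollary}

\begin{proof}
(i) Choose $t$ so that $\T\cap[t,0]$ has dimension less than $2/s$. By Lemma~\ref{lem:exp}(iv), $\log e_{A\sqrt{|k|}}(0,t)=o(|k|^{1/s})$ for every $A$. Now apply Corollary~\ref{cor:loc}.

(ii) The function $\kappa$ depends continuously on $g\in C^1$, which gives openness. Take $t_j\in\T\setminus\{0\}$ with $t_j\uparrow0$. By Corollary~\ref{cor:loc}, each $g_1$ in question lies in one of the closed sets
\[
\big\{f\in G^s_r:\ e_{\sqrt{|k|}/j}(0,t_j)^2\,|\hat f(k)|\le j\ \text{ for all }k\big\}.
\]
The dimension of $\T\cap[t_j,0]$ is at least $d>2/s$. By Lemma~\ref{lem:exp}(iv), the sequence $e_{\sqrt k/j}(0,t_j)^2\exp(-rk^{1/s})$ is unbounded. Hence one can leave the $j$th set by adding a single Fourier mode of arbitrarily small norm. So each of these sets has empty interior.
\end{proof}

On a self-similar time scale the difference between the constants $c$ and $A$ disappears.

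\begin{corollary}{\rm (Self-similar time scales).}
\label{cor:self}
Let the data be as in Theorem~\ref{thm:nec}, and let $q\T=\T\cap[qa,0]$ for some $0<q<1$. Then a local equilibrium exists if and only if
\[
\sup_kE\big(c\sqrt{|k|}\big)^2|\hat g_1(k)|<\infty\qquad\text{for some }c>0 .
\]
For the quantum scale $\{-q^j:j\ge0\}\cup\{0\}$, this means that for some $C$
\[
|\hat g_1(k)|\le|k|^C\exp\Big(-\frac{\log^2|k|}{4\log(1/q)}\Big),\qquad|k|\ge2 .
\]
For the middle-thirds Cantor set in $[-1,0]$, it means that $g_1\in G^s$ with $s=2\log3/\log2$. For an interval, it means that $g_1\in G^2$.
\end{corollary}

\begin{proof}
By scaling, $e_p(0,q^ja)=E(q^jp)$. So every $\mathcal{G}_A$ equals the stated class, and Corollary~\ref{cor:loc} applies. On the quantum scale,
\[
\log E(p)=\sum_{j\ge0}\log\big(1+p(1-q)q^j\big)=\frac{\log^2p}{2\log(1/q)}+O(\log p).
\]
Moreover $E(p)=(1+p(1-q))E(qp)$, so any fixed power of $|k|$ is absorbed by decreasing $c$. On the Cantor set, $\log E(p)=\sum_{j\ge1}2^{j-1}\log(1+p3^{-j})$, which is comparable to $p^{\log2/\log3}$ for $p\ge1$. On an interval, $\log E(p)=pT$.
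\end{proof}

\begin{example}
Let the planner at time $t$ minimize the delta-nabla product
\[
\Big(\int_t^0(y^\Delta-1)^2\,\Delta\tau+g_1(y(0))\Big)
\Big(\int_t^0(y^\nabla+1)^2\,\nabla\tau+1\Big),
\]
where $g_1(x)=2+\delta\sum_{k\ge1}\exp(-k^{1/s})\cos kx$ and $s\ge1$. For $\delta=0$ we have $u_0=-1/3$, and \eqref{eq:kprod} gives $\kappa=-16/81$. So for small $\delta>0$ the problem is nondegenerate, and both main theorems apply.

Take $s=3$. A local equilibrium exists on every quantum scale and on the Cantor set, because $3<2\log3/\log2$. None exists on an interval. With step $h$, backward induction stays $K$-regular, for large fixed $K$, over a time of order $h^{1/3}$.

The countable time scale $\{-j^{-\beta}:j\ge1\}\cup\{0\}$, with $\beta>0$, has $d=1/(1+\beta)$. By Corollary~\ref{cor:loc} and Lemma~\ref{lem:exp}(iv), it carries a local equilibrium if $s<2+2\beta$, and none if $s>2+2\beta$. All these time scales have the same order type, so it is the spacing of the decision times that decides existence.
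\end{example}


\section{Conclusion}

The Euler--Lagrange theory of delta-nabla functionals takes one form on all time scales, but the theory of their equilibria depends on the time scale. For the nondegenerate periodic problems of Theorem~\ref{thm:nec}, the smoothness required of the remaining terminal cost is measured by the exponential function of the time scale at $\sqrt{|k|}$. This one quantity gives the number of regular periods in discrete time, the exact class in the quantum case, and the index $2/d$ in general.

Our results are local in time and concern regular equilibria. They do not exclude equilibria in nonsmooth strategies. On an infinite time scale we single out one equilibrium, the limit of backward induction, without claiming that it is the only one. It remains to find the best constant in \eqref{eq:rough} when the time scale is not self-similar, and to understand what happens at the zeros of $\kappa$.


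\end{document}
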